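\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\fm}{\mathfrak m}
\newcommand{\eE}{\mathcal E}
\newcommand{\eN}{\mathcal N}
\newcommand{\ve}{\varepsilon}
\newcommand{\pa}{\partial}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title[Two extra functions]{Two extra functions can remove almost all excess critical points of a random function in dimension at least two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Morse functions, critical points, total absolute curvature, Kac--Rice formula, approximation regimes}

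\begin{abstract}
Let $M$ be a closed connected Riemannian manifold and $V\subset C^\infty(M)$ a finite dimensional space whose differentials span every cotangent space. The $L^2$ metric defines a Gaussian random function in $V$. We prove that if $\dim M\geq 2$, then two smooth functions can be adjoined to $V$ so that the expected number of critical points becomes arbitrarily close to the Morse number of $M$. One function does not suffice: if $V$ is spanned by the Laplace eigenfunctions with eigenvalues $\leq L$, then every enlargement by one function retains at least a fraction $1-o(1)$ of the expectation as $L\to\infty$. We also determine the lower complexity of $M$, an invariant introduced by Nicolaescu. It is $0$ when $\dim M\geq 2$ and $1$ for the circle.
\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

Let $(M,g)$ be a closed connected Riemannian manifold of dimension $m$, and let $V\subset C^\infty(M)$ be a finite dimensional subspace. The $L^2$ inner product determines a standard Gaussian measure on $V$. We write $\mu(v)$ for the number of critical points of a function $v$, and $\mu(V)$ for its mean with respect to this measure.

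Following \cite{N1}, we call $V$ \emph{ample} if the differentials of its elements span every cotangent space. The evaluation map $\ev:M\to V^*\cong V$ is then an immersion, and $\mu(V)$ is its total absolute curvature in the sense of Chern and Lashof \cite{CL}. Almost every element of an ample space is a Morse function, so
\[
\mu(V)\geq \fm(M),
\]
where the \emph{Morse number} $\fm(M)$ is the least number of critical points of a Morse function on $M$.

The classical sample spaces are very far from this bound. Let $U_L$ be spanned by the eigenfunctions of the Laplacian with eigenvalues $\leq L$. Nicolaescu proved, first for round spheres \cite{N1} and then in general \cite{N2}, that
\[
\mu(U_L)\sim C(m)\dim U_L\quad\text{as }L\to\infty,\qquad C(m)>0.
\]
To compare different ways of exhausting $C^\infty(M)$, he defined an \emph{approximation regime} to be an increasing sequence $W_\bullet=(W_\nu)$ of finite dimensional subspaces with dense union. Its lower and upper \emph{complexities} are
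\[
\kappa_*(W_\bullet,g)=\liminf_{\nu\to\infty}\frac{\log\mu(W_\nu)}{\log\dim W_\nu},\qquad
\kappa^*(W_\bullet,g)=\limsup_{\nu\to\infty}\frac{\log\mu(W_\nu)}{\log\dim W_\nu}.
\]
The infimum of the first over all regimes and metrics is denoted by $\kappa_*(M)$, and the supremum of the second by $\kappa^*(M)$. He suggested that regimes of higher complexity approximate $C^\infty(M)$ better.

We ask how small $\mu(W)$ can be when $W$ has to contain a given space. In Theorem \ref{th: two} we show that if $m\geq2$, then for every metric $g$ and every ample $V$,
\begin{equation*}
\inf_{\psi_1,\psi_2\in C^\infty(M)}\mu\bigl(V+\spa\{\psi_1,\psi_2\}\bigr)=\fm(M).
\tag{$\boldsymbol A$}\label{tag: A}
\end{equation*}
In particular, with probability close to $1$ the random function in a suitable enlargement has exactly $\fm(M)$ critical points.

The number two cannot be lowered. In Theorem \ref{th: one} we show that a single extra function cannot even decrease the constant $C(m)$:
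\begin{equation*}
\inf_{\psi\in C^\infty(M)}\mu(U_L+\bR\psi)\sim\mu(U_L)\quad\text{as }L\to\infty.
\tag{$\boldsymbol B$}\label{tag: B}
\end{equation*}

The pairs that nearly realize (\ref{tag: A}) depend on $V$. Nevertheless, one pair can serve infinitely many members of a regime. In Corollary \ref{cor: generic} we show that if $m\geq 2$ and $V_\bullet$ is any approximation regime, then every pair $(\psi_1,\psi_2)$ in a residual subset of $C^\infty(M)^2$ satisfies
\begin{equation*}
\liminf_{\nu\to\infty}\mu\bigl(V_\nu+\spa\{\psi_1,\psi_2\}\bigr)=\fm(M).
\tag{$\boldsymbol C$}\label{tag: C}
\end{equation*}
For example, adjoin two generic smooth functions to the polynomials of degree $\leq\nu$ on $S^2$. The expected number of critical points is then less than $2.01$ for infinitely many $\nu$. If only one function is adjoined, it stays above $c\nu^2$ for some $c>0$.

Corollary \ref{cor: slow} replaces the lower limit in (\ref{tag: C}) by a limit, at the price of a codimension that grows arbitrarily slowly. Thus in dimensions $\geq 2$ good approximation properties force no growth of the expectation. The circle behaves differently: there $\mu(V)\geq\frac12\dim V$ for every ample $V$ (Proposition \ref{prop: circle}). Altogether,
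\begin{equation*}
\kappa_*(M)=\begin{cases}1,&m=1,\\0,&m\geq2,\end{cases}\qquad \kappa^*(M)=\infty.
\tag{$\boldsymbol\kappa$}\label{tag: kappa}
\end{equation*}
The equality $\kappa^*(S^1)=\infty$ is due to Nicolaescu and Hind \cite[Example 5.4]{N1}.

Let us compare these statements with earlier work. If the inner product on the sample space may be chosen freely, it is classical that total absolute curvature can approach $\fm(M)$: one gives a minimal Morse function a very large weight. This is the stretching argument of Kuiper \cite{Kui} and Wilson \cite{Wil}. Other weights are studied in \cite[Remark 2.2]{N1}, where Sobolev metrics produce bounded expectations, and by Enciso, Peralta-Salas and Romaniega \cite{EPR}. With the $L^2$ metric there are no weights to choose, and (\ref{tag: B}) shows that the one-function mechanism is then unavailable.

Upper bounds for $\kappa_*$ on products of spheres, among them $\kappa_*(S^2\times S^{d-1})=0$, are deduced in \cite{N1} from an exponent computed in Theorem 4.4 of that paper. We do not use this exponent, which appears to be affected by a slip. The lower block of the scaling matrix $S(t)$ in its proof has size $d_2-1$ but is counted with size $d_2$, and the corrected computation gives the exponent $1$. We know of no other earlier example of a regime of lower complexity less than $1$.

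The idea behind (\ref{tag: A}) is to use steepness in place of size. We cut $M$ into flat cells of width $a$ and thickness $b\ll a$. The first function crosses each cell steeply in the thin direction. It dominates unless its coefficient is $O(b)$, but in that event about $1/b$ critical points appear, so nothing is gained on average. The second function is steep along the cells and reduces this contribution by the factor $a$. It must turn around somewhere, and we make it do so near the walls of the cells, where the first function is so steep that turning costs almost nothing.

\section*{Notations}

\begin{enumerate}
\item All spaces of functions carry the $L^2$ metric of $g$, and $B(V)$ is the unit ball of $V$. For $S\subset M$, we denote by $\mu(f;S)$ the number of critical points of $f$ in $S$. We abbreviate $\fm=\fm(M)$.

\item For an $m\times m$ matrix $H$, we denote by $H_{IJ}$ the minor with rows $I$ and columns $J$. We set
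\[
|\Lambda^kH|^2=\sum_{|I|=|J|=k}H_{IJ}^2,\qquad |\Lambda^0H|=1,\qquad [H]=\sum_{k=0}^m|\Lambda^kH|.
\]
Expansion of minors gives $[H+H']\leq C_m[H][H']$.

\item We set $Q=(-1,1)^m$ and write its points as $x=(x',x_m)$. A \emph{cube} in $M$ is a smooth embedding $\overline Q\to M$.

\item \emph{Definable} means definable in the real field with exponentiation. By Wilkie's theorem \cite{Wk} this structure is o-minimal. Hence the members of a definable family of sets have a uniformly bounded number of connected components \cite[Ch.~3]{vdD}. Semialgebraic functions are definable, and so are compositions and partial derivatives of definable functions. The usual smooth cutoff functions built from $e^{-1/t}$ are also definable.
\end{enumerate}

\section{Some integral estimates}

Let $V$ be ample and let $\phi$ be a smooth function on an open set $\Omega$ with coordinates $y$. Write $A_yw=\nabla w(y)$ for $w\in V$, and put $J(y)=\det(A_yA_y^\dagger)^{1/2}>0$. Apply the area formula to the incidence manifold $\{(y,w):A_yw=-\nabla\phi(y)\}$, as in \cite[\S1]{N1}. This gives the Kac--Rice formula (see also \cite[Ch.~11]{AT})
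\begin{equation}
\int_V\mu(\phi+w;S)\,p(w)\,dw=\int_S\frac1{J(y)}\int_{A_yw=-\nabla\phi(y)}\bigl|\det\nabla^2(\phi+w)(y)\bigr|\,p(w)\,dw\,dy
\label{eq: KR}
\end{equation}
for every Borel set $S\subset\Omega$ and every Borel function $p\geq0$ on $V$.

We note two consequences. First, for almost every $w$, the function $\phi+w$ has no critical point in a given null set. Second, $\mu(V+\spa\{\psi_1,\psi_2\})$ is continuous on the open set of pairs in $C^\infty(M)^2$ that are linearly independent modulo $V$. Indeed, the Gram--Schmidt basis of the enlarged space varies continuously in $C^2$, and so the Kac--Rice integral for that space varies continuously.

\begin{lemma}\label{lem: tame}
Fix an ample space $V$ and a cube in $M$, with coordinates $y\in\overline Q$. There is a constant $C$ such that for every open $\Omega\subset Q$, every $\phi\in C^\infty(\Omega)$ and every Borel set $S\subset\Omega$,
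\begin{equation}
\int_{B(V)}\mu(\phi+w;S)\,dw\leq C\int_{S\cap\{|\nabla\phi|\leq C\}}[\nabla^2\phi]\,dy.
\label{eq: upper}
\end{equation}
If $(\Omega,\phi)$ ranges over a definable family, then the right-hand side is bounded uniformly over the family.
\end{lemma}

\begin{proof}
On the closed cube $J$ is bounded below, and the elements of $B(V)$ are bounded in $C^2$. Thus (\ref{eq: upper}) follows from (\ref{eq: KR}), with $p$ the indicator function of $B(V)$.

The second assertion is a standard argument of tame geometry; compare \cite{YC}. Fix index sets with $|I|=|J|=k\geq1$, and freeze the variables $y_j$, $j\notin J$. The minor $(\nabla^2\phi)_{IJ}$ is the Jacobian determinant of the map $y_J\mapsto(\pa_i\phi)_{i\in I}$. Regular preimages of a point are isolated in its fiber, so their number is bounded uniformly over the family. By the area formula, the integral in $y_J$ of $|(\nabla^2\phi)_{IJ}|$ over $\{|\nabla\phi|\leq C\}$ is at most this bound times the volume of a $k$-ball of radius $C$. Now integrate over the frozen variables. The term $k=0$ contributes at most $2^m$.
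\end{proof}

The space $V$ itself need not be definable in this lemma. For smooth $\psi_1,\psi_2$ we define the \emph{excess}
\[
\eE(\psi_1,\psi_2)=\int_{[-1,1]^2\times B(V)}\bigl(\mu(\xi\psi_1+\eta\psi_2+w)-\fm\bigr)\,d\xi\,d\eta\,dw.
\]
Its integrand is nonnegative almost everywhere.

\begin{lemma}\label{lem: compare}
Let $v_1,\dots,v_n$ be an orthonormal basis of the ample space $V$. Suppose that the Gram matrix of $\psi_1,\psi_2,v_1,\dots,v_n$ has its eigenvalues in $[\Lambda^{-1},\Lambda]$. Then
\[
\mu\bigl(V+\spa\{\psi_1,\psi_2\}\bigr)-\fm\leq C(n,\Lambda)\,\eE(\psi_1,\psi_2).
\]
\end{lemma}

\begin{proof}
The number of critical points is invariant under scaling. So the left-hand side is the mean of $\mu-\fm$ over the $L^2$ ball of radius $\Lambda^{-1/2}$ in the enlarged space. In terms of coefficients, this ball lies in $[-1,1]^2\times B(V)$ and contains the Euclidean ball of radius $\Lambda^{-1}$.
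\end{proof}

\section{Adjoining two functions}

This section is devoted to the proof of (\ref{tag: A}), in a form that treats finitely many spaces at once.

\begin{theorem}\label{th: two}
Suppose that $m\geq2$. Let $V^1,\dots,V^s\subset C^\infty(M)$ be finite dimensional ample spaces, and let $\ve>0$. There exist $\psi_1,\psi_2\in C^\infty(M)$, linearly independent modulo each $V^i$, such that
\[
\mu\bigl(V^i+\spa\{\psi_1,\psi_2\}\bigr)<\fm(M)+\ve,\qquad i=1,\dots,s.
\]
\end{theorem}

\begin{proof}
Let $V$ denote any one of the spaces $V^i$. By Lemma \ref{lem: cubes}, we may regard $M$ as a semialgebraic submanifold of a Euclidean space, covered by finitely many semialgebraic cubes with disjoint interiors. We fix these cubes and denote their coordinates by $y$.

Let $b\leq a$ be reciprocals of positive integers. Divide each cube into $a^{1-m}b^{-1}$ congruent boxes with half-sides $a,\dots,a,b$. We call these boxes \emph{cells}. On the cell with center $c$ we use the coordinates $x\in\overline Q$ given by
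\[
y=c+(ax',bx_m).
\]
For $x\in Q$ set
\[
\omega(x)=\prod_{i=1}^m(1-x_i^2)^{-1/3},\qquad u(x)=x_m\,\omega(x).
\]
The function $\omega\geq1$ is square integrable, increases along rays from the origin, and tends to infinity at $\pa Q$. Define $\Psi_1,\Psi_2\in L^2(M)$ by
\[
\Psi_1=u,\qquad\Psi_2=x_1\qquad\text{on each open cell.}
\]
Because $m\geq 2$, the coordinate $x_1$ is different from $x_m$.

The functions $u$, $x_1$ and $ux_1$ have mean zero on $Q$, and the cells have diameter $O(a)$. Hence, as $a\to0$ and uniformly in $b\leq a$, the Gram matrix of $\Psi_1,\Psi_2,v_1,\dots,v_n$ tends to
\begin{equation}
\operatorname{diag}\Bigl(2^{-m}\vol(M)\int_Qu^2dx,\ \tfrac13\vol(M),\ 1,\dots,1\Bigr).
\label{eq: gram}
\end{equation}

We first count critical points for these discontinuous functions. Let $M^\circ$ be the union of the open cells, and set
\[
I(a,b)=\int_{[-1,1]^2\times B(V)}\mu(\xi\Psi_1+\eta\Psi_2+w;M^\circ)\,d\xi\,d\eta\,dw.
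\]

\begin{lemma}\label{lem: model}
There is a constant $C$, independent of $a$ and $b$, such that $I(a,b)\leq Ca$ whenever $b$ is sufficiently small in terms of $a$.
\end{lemma}

\begin{proof}
Fix a cell and regard $\phi=\xi u+\eta x_1$ as a function of $y$. These functions form a semialgebraic family with parameters $\xi,\eta,a,b,c$. We apply Lemma \ref{lem: tame} in the ambient cube, so its constants do not depend on these parameters. Subscripts on $u$ denote derivatives with respect to $x$. Note that $u_m\geq\omega\geq1$. We split the cell at a level $T\geq1$ of $\omega$.

At a critical point of $\phi+w$, with $w\in B(V)$, we have
\[
|\xi|\,\omega\leq|\xi|\,u_m=b\,|\pa_{y_m}w|\leq Cb.
\]
Critical points in $\{\omega>T\}$ therefore occur only when $|\xi|\leq Cb/T$. By the second part of Lemma \ref{lem: tame}, they contribute at most $Cb/T$ to $I(a,b)$.

On the compact set $\{\omega\leq T\}$ we use (\ref{eq: upper}) and substitute $\xi=b\zeta$. Then
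\[
\pa_{y_m}\phi=\zeta u_m,\qquad\pa_{y_1}\phi=\frac{b\zeta u_1+\eta}{a}.
\]
The condition $|\nabla\phi|\leq C$ forces $|\zeta|\leq C/u_m\leq C$. For given $x$ and $\zeta$, it also confines $\eta$ to an interval of length $2Ca$. The Hessian does not depend on $\eta$, and for $i,j<m$ its entries are
\[
\pa^2_{y_my_m}\phi=\frac{\zeta u_{mm}}b,\qquad
\pa^2_{y_iy_m}\phi=\frac{\zeta u_{im}}a,\qquad
\pa^2_{y_iy_j}\phi=\frac{b\zeta u_{ij}}{a^2}.
\]
In a minor of size at least two, any term containing the first entry also contains an entry of the third kind. Thus
\[
[\nabla^2\phi]\leq\frac{|\zeta u_{mm}|}b+C_{a,T}.
\]
Since $d\xi=b\,d\zeta$ and $dy=a^{m-1}b\,dx$, the set $\{\omega\leq T\}$ contributes at most
\[
Cb^2a^m\int_{\omega\leq T}\int_{|\zeta|\leq C/u_m}\Bigl(\frac{|\zeta u_{mm}|}b+C_{a,T}\Bigr)d\zeta\,dx
\leq Cba^m\Bigl(\int_Q\frac{|u_{mm}|}{u_m^2}\,dx+C_{a,T}\,b\Bigr).
\]
For fixed $x'$, the function $1/u_m$ takes values in $(0,1]$ and decreases with $|x_m|$. Its total variation in $x_m$ is at most $2$, so the last integral is at most $2^m$.

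Take $T=a^{-m}$, and then take $b$ so small that $C_{a,T}\,b\leq1$. Each cell contributes at most $Cba^m$, and there are $O(a^{1-m}b^{-1})$ cells.
\end{proof}

The next lemma joins the cells together while creating, on average, only the critical points required by the topology of $M$.

\begin{lemma}\label{lem: glue}
Fix $a$ and $b$. There are smooth functions $\psi_1^R,\psi_2^R$ on $M$, independent of $V$, such that $\psi_i^R\to\Psi_i$ in $L^2$ as $R\to\infty$ and
\[
\limsup_{R\to\infty}\eE(\psi_1^R,\psi_2^R)\leq I(a,b).
\]
\end{lemma}

\begin{proof}
In this proof the constants may depend on $a$ and $b$, but not on $R$ or on the level $T$ used below.

\medskip\noindent\textbf{1.} \emph{The construction.} Lemma \ref{lem: morse} provides $r>0$ and a definable Morse function $h$ on $M$ with the following properties. In every cell, $h=x_m$ on $rQ$. Moreover, $h$ has exactly $\fm$ critical points, and all of them lie in the region
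\begin{equation}
|x'|_\infty<x_m<\tfrac18
\label{eq: cone}
\end{equation}
of the first cell.

Let $\chi$ be a smooth, definable, nondecreasing function that vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. Set $\theta(t)=t+(1-t)\chi(t)$. For $t>0$ we have
\[
\min(t,1)\leq\theta(t)\leq\min(2t,1),\qquad0\leq t\theta'(t)\leq C\theta(t).
\]
On each open cell define
\[
\lambda(x)=\theta\bigl(\omega(x)/R\bigr),\qquad F(x)=\lambda(x)\,x.
\]
The map $F$ is the identity where $\omega\geq R$, and it is strictly increasing on each ray. Its Jacobian determinant is $\lambda^{m-1}(\lambda+x\cdot\nabla\lambda)>0$. It therefore extends by the identity to a diffeomorphism $F$ of $M$ that preserves every cell. Put
\[
\psi_1^R=R\,h\circ F,\qquad\psi_2^R=\bigl(1-\chi(2\omega/R)\bigr)x_1,
\]
where the second function is extended by zero outside $M^\circ$. Both are smooth.

For each compact subset of $M^\circ$ we have $\psi_i^R=\Psi_i$ near that subset once $R$ is large. Since $h$ vanishes at the centers of the cells,
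\[
|\psi_1^R|\leq CR\lambda\leq2C\omega,\qquad|\psi_2^R|\leq1.
\]
Dominated convergence gives $\psi_i^R\to\Psi_i$ in $L^2$.

\medskip\noindent\textbf{2.} \emph{First derivatives of $G=F^{-1}$.} From $\pa_i\omega=\frac23\frac{x_i}{1-x_i^2}\omega$ and $\frac{|x_i|}{1-x_i^2}\leq1+\frac{x_i^2}{1-x_i^2}$, we get $|\nabla\omega|\leq m(\omega+x\cdot\nabla\omega)$. Together with $t\theta'\leq C\theta$, this yields
\[
|\nabla\lambda|\leq C(\lambda+x\cdot\nabla\lambda).
\]
Inverting $DF=\lambda\,\mathrm{Id}+x\otimes d\lambda$, we find
\[
DF^{-1}=\frac1\lambda\Bigl(\mathrm{Id}-\frac{x\otimes d\lambda}{\lambda+x\cdot\nabla\lambda}\Bigr),\qquad
d\lambda\circ DF^{-1}=\frac{d\lambda}{\lambda+x\cdot\nabla\lambda}.
\]
Hence
\begin{equation}
\|DF^{-1}\|\leq\frac C\lambda,\qquad|d\lambda\circ DF^{-1}|\leq C.
\label{eq: inverse}
\end{equation}

Let $f=\xi\psi_1^R+\eta\psi_2^R+w$, with $|\xi|,|\eta|\leq1$ and $w\in B(V)$. Then
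\begin{equation}
\frac1R\,f\circ G=\xi h+\frac1R\,e,\qquad e=(\eta\psi_2^R+w)\circ G.
\label{eq: pulled}
\end{equation}
Let $1\leq T\leq R$, and let $K_T$ be the union over all cells of the sets $\{\omega\leq T\}$. On $M^\circ\setminus K_T$ we have $\lambda\geq T/R$. On the support of $\psi_2^R$ we have $\omega/R=\lambda$. Near $M\setminus M^\circ$ we simply have $e=w$. Thus (\ref{eq: inverse}) gives
\begin{equation}
\frac1R|de|\leq\frac CT\quad\text{on }F(M\setminus K_T).
\label{eq: first}
\end{equation}

\medskip\noindent\textbf{3.} \emph{Second derivatives near the critical points of $h$.} Let $\eN$ be a union of $\fm$ disjoint closed balls in the region (\ref{eq: cone}), centered at the critical points of $h$. We take them so small that on each ball $\nabla^2h$ differs from its value at the center by less than half the least singular value of that matrix. A function sufficiently close to $h$ in $C^2(\eN)$ then has injective gradient on each ball, and so has at most $\fm$ critical points in $\eN$.

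Let $z\in\eN$ and $x=G(z)$, with $R$ large. If $\omega(x)>R/4$, then $|x|_\infty>\frac12$ and $\lambda(x)\geq\frac14$, which contradicts $|z|_\infty<\frac18$. Hence $\psi_2^R(x)=x_1$ and $\omega(x)x=Rz$. Writing $x=(1-\tau)z/z_m$, we can express the last equation as
\[
\frac{\tau(2-\tau)z_m^3}{(1-\tau)^3}\prod_{i<m}\Bigl(1-(1-\tau)^2\frac{z_i^2}{z_m^2}\Bigr)=R^{-3}.
\]
The left-hand side is strictly increasing in $\tau\in[0,1)$, and it vanishes at $\tau=0$ with positive derivative. By the implicit function theorem, $\tau$ is a smooth function of $(z,R^{-3})$ near $\eN\times\{0\}$. Therefore $G$ is bounded in $C^2(\eN)$ for large $R$, and
\begin{equation}
\|e\|_{C^2(\eN)}\leq C.
\label{eq: second}
\end{equation}

\medskip\noindent\textbf{4.} \emph{The count.} Outside $\eN$, the norm of $dh$ is bounded below. By (\ref{eq: pulled}), (\ref{eq: first}) and (\ref{eq: second}), there is a constant $C_1$ such that for all large $R\geq T$,
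\[
|\xi|\geq C_1/T\quad\Longrightarrow\quad\mu(f;M\setminus K_T)\leq\fm.
\]
For fixed $T$ and large $R$, the function $f$ equals $\xi\Psi_1+\eta\Psi_2+w$ near $K_T$. So the range $|\xi|\geq C_1/T$ contributes at most $I(a,b)$ to the excess.

On each open cell, the functions $\xi\psi_1^R+\eta\psi_2^R$ form a definable family with parameters $\xi,\eta,R$. The complement of $M^\circ$ is a null set. By Lemma \ref{lem: tame},
\[
\int_{B(V)}\mu(f)\,dw\leq C\qquad\text{uniformly in }\xi,\eta,R.
\]
The range $|\xi|<C_1/T$ therefore contributes at most $C/T$. Letting $R\to\infty$ and then $T\to\infty$ proves the lemma.
\end{proof}

We can now finish the proof of the theorem. Fix $\Lambda$ such that the diagonal entries in (\ref{eq: gram}) lie in $(\Lambda^{-1},\Lambda)$. Choose first $a$ small, then $b$ small, and finally $R$ large, so that the choices are valid for all the spaces $V^i$. The Gram matrices associated with $\psi_1^R,\psi_2^R$ then have eigenvalues in $[\Lambda^{-1},\Lambda]$, which gives the required linear independence. By Lemmas \ref{lem: compare}, \ref{lem: model} and \ref{lem: glue},
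\[
\mu\bigl(V^i+\spa\{\psi_1^R,\psi_2^R\}\bigr)-\fm\leq Ca,
\]
with $C$ independent of $a$. This is less than $\ve$ when $a$ is small enough.
\end{proof}

\section{Adjoining one function}

We now prove the lower bound (\ref{tag: B}).

\begin{theorem}\label{th: one}
Let $(M,g)$ be a closed connected Riemannian manifold, and let $\delta>0$. For all sufficiently large $L$ and all $\psi\in C^\infty(M)$,
\[
\mu(U_L+\bR\psi)\geq(1-\delta)\,\mu(U_L).
\]
\end{theorem}

\begin{proof}
Set $\nu=\sqrt L$ and $\sigma=\nu^{1+m/2}$, and let $w$ be a standard Gaussian element of $U_L$. We use the local Weyl law with derivatives \cite{Hor,Xu}; see also \cite{N2}. It states that in normal coordinates at $p\in M$, uniformly in $p$,
\[
\mathbb E\bigl(\pa^\alpha w(p)\,\pa^\beta w(p)\bigr)=\frac{\nu^{m+|\alpha|+|\beta|}}{(2\pi)^m}\Bigl(\int_{|t|\leq1}(it)^\alpha\,\overline{(it)^\beta}\,dt+o(1)\Bigr).
\]
Monomials are linearly independent on the ball. It follows that the covariance matrix of
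\[
\Bigl(\frac{\nabla w(p)}\sigma,\ \frac{\nabla^2w(p)}{\nu\sigma}\Bigr)\in\bR^m\times\Sym_m,
\]
written in any orthonormal frame, converges uniformly to a fixed positive definite matrix. Let $P_p$ be the density of this vector, and let $P_\infty$ be the limiting Gaussian density.

We may assume that either $\psi=0$, or $\psi$ is a unit vector orthogonal to $U_L$. Put
\[
q=\frac{\nabla\psi}\sigma,\qquad\langle q\rangle=(1+|q|^2)^{1/2},\qquad H=\frac{\nabla q}\nu=\frac{\nabla^2\psi}{\nu\sigma}.
\]
Let $\gamma$ be the standard normal density on $\bR$. Applying (\ref{eq: KR}) to $\xi\psi+w$ and averaging over $\xi$, we obtain
\begin{equation}
\begin{gathered}
\mu(U_L+\bR\psi)=\nu^m\int_M\rho,\\
\rho(p)=\int_\bR\int_{\Sym_m}\gamma(\xi)P_p(-\xi q,Y)\,|\det(Y+\xi H)|\,dY\,d\xi.
\end{gathered}
\label{eq: rho}
\end{equation}
Taking $\psi=0$ gives $\mu(U_L)\sim\rho_\infty\vol(M)\nu^m$, where
\[
\rho_\infty=\int_{\Sym_m}P_\infty(0,Y)\,|\det Y|\,dY>0.
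\]
It therefore suffices to consider a sequence $L\to\infty$, $\psi=\psi_L$, along which $\int_M\rho$ is bounded, and to prove that
\begin{equation}
\liminf\int_M\rho\geq\rho_\infty\vol(M).
\label{eq: goal}
\end{equation}

\medskip\noindent\textbf{1.} \emph{The density controls all minors of $H$.} For every symmetric matrix $B$,
\[
\int_{|Y|\leq1}|\det(Y+B)|\,dY\geq c\,[B].
\]
Indeed, by orthogonal invariance we may take $B$ diagonal. The coefficient of $\prod_{i\notin I}Y_{ii}$ in the polynomial $\det(Y+B)$ is then $\prod_{i\in I}B_{ii}$, and all norms on the polynomials of degree $\leq m$ are equivalent.

Restrict the integral defining $\rho$ to $|\xi|\leq\langle q\rangle^{-1}$ and $|Y|\leq1$. There both densities are bounded below, so
\[
\rho\geq c\sum_{k=0}^m\frac{|\Lambda^kH|}{\langle q\rangle^{k+1}}.
\]
In particular,
\begin{equation}
\int_M\frac{|H|}{\langle q\rangle^2}\leq C,\qquad\int_{\{|q|\leq1\}}[H]\leq C.
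\label{eq: minors}
\end{equation}

\medskip\noindent\textbf{2.} \emph{The field $q$ tends to zero in measure.} We have
\[
\bigl|\operatorname{div}\bigl(q/\langle q\rangle^2\bigr)\bigr|\leq C\nu|H|/\langle q\rangle^2.
\]
Integrating by parts and using (\ref{eq: minors}), we get
\[
\int_M\frac{|q|^2}{(1+\psi^2)\langle q\rangle^2}
=\frac1\sigma\int_M\nabla(\arctan\psi)\cdot\frac q{\langle q\rangle^2}
\leq\frac{C\nu}\sigma=C\nu^{-m/2}.
\]
Since $\vol\{|\psi|>T\}\leq T^{-2}$ for every $T>0$, the claim follows.

\medskip\noindent\textbf{3.} \emph{A lower bound that is linear in the minors.} Fix $\ve\in(0,1)$. Choose a smooth radial function $\beta:\bR^m\to[0,1]$ that equals $1$ near the origin, is supported in $\{|q|\leq\ve\}$, and satisfies $|q|\,|\nabla\beta(q)|\leq\ve$. A slowly varying function of $\log|q|$ will do. The constants $C$ below are independent of $\ve$ and $L$. In (\ref{eq: rho}) we use the inequality
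\[
|\det(Y+\xi H)|\geq\beta(q)\,\sgn(\det Y)\,\det(Y+\xi H).
\]
In the resulting integral, replacing $P_p(-\xi q,Y)$ by $P_\infty(0,Y)$ produces an error of at most $(C\ve+o(1))\,\beta(q)[H]$. This follows from the uniform convergence of the covariance matrices and the bound $|\nabla P_p(X,Y)|\leq Ce^{-c|Y|^2}$. Expanding the determinant, we find in any orthonormal frame
\begin{equation}
\rho\geq\beta(q)\Bigl(\rho_\infty+\sum_{|I|=|J|\geq1}c_{IJ}H_{IJ}\Bigr)-\bigl(C\ve+o(1)\bigr)\beta(q)[H],
\label{eq: linear}
\end{equation}
where the constants $c_{IJ}$ depend only on $m$.

\medskip\noindent\textbf{4.} \emph{The minors have small integrals.} Here we use the divergence structure of Jacobians, as in the proof of their weak continuity \cite{Ball}. Let $\chi$ be a fixed smooth function supported in the domain of an orthonormal frame $(e_j)$, with dual coframe $(e^j)$. We claim that for $|I|=|J|=k\geq1$,
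\begin{equation}
\Bigl|\int_M\chi\,\beta(q)\,H_{IJ}\Bigr|\leq C(\ve+\nu^{-1}).
\label{eq: null}
\end{equation}
Let $q_i$ be the components of $q$, and set $\widetilde H_{ij}=\nu^{-1}e_j(q_i)$. On $\{|q|\leq1\}$ we have $H-\widetilde H=O(\nu^{-1})$. Hence on this set $[\widetilde H]\leq C[H]$ and $|H_{IJ}-\widetilde H_{IJ}|\leq C\nu^{-1}[H]$. By (\ref{eq: minors}), we may replace $H$ by $\widetilde H$ in (\ref{eq: null}).

Write $I=\{i\}\sqcup I'$, and set $dq_{I'}=\bigwedge_{l\in I'}dq_l$ and $\alpha=\chi\bigwedge_{j\notin J}e^j$. The integral to be estimated is $\pm\nu^{-k}$ times
\[
\int\beta(q)\,dq_i\wedge dq_{I'}\wedge\alpha
=-\int q_i\,d\bigl(\beta(q)\bigr)\wedge dq_{I'}\wedge\alpha\ \pm\int q_i\,\beta(q)\,dq_{I'}\wedge d\alpha.
\]
Both integrands on the right are supported in $\{|q|\leq1\}$. They are bounded by $C\ve\nu^k[H]$ and $C\nu^{k-1}[H]$, respectively. Now (\ref{eq: null}) follows from (\ref{eq: minors}).

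Finally, integrate (\ref{eq: linear}) using a fixed partition of unity. By Step 2, $\int_M\beta(q)\to\vol(M)$. Together with (\ref{eq: minors}) and (\ref{eq: null}), this gives
\[
\liminf\int_M\rho\geq\rho_\infty\vol(M)-C\ve.
\]
Letting $\ve\to0$ proves (\ref{eq: goal}).
\end{proof}

\section{The complexities of a manifold}

By density and compactness, all but finitely many members of an approximation regime are ample. So Theorem \ref{th: two} applies to them.

\begin{corollary}\label{cor: generic}
Suppose that $m\geq2$ and that $V_\bullet$ is an approximation regime on $(M,g)$. For every pair $(\psi_1,\psi_2)$ in a residual subset of $C^\infty(M)^2$, the regime $W_\nu=V_\nu+\spa\{\psi_1,\psi_2\}$ satisfies
\[
\liminf_{\nu\to\infty}\mu(W_\nu)=\fm(M),\qquad\kappa_*(W_\bullet,g)=0,\qquad\kappa^*(W_\bullet,g)=\infty.
\]
\end{corollary}

\begin{proof}
Let $\mathcal O_n$ be the set of pairs for which there is a $\nu\geq n$ such that $V_\nu$ is ample, the pair is independent modulo $V_\nu$, and $\mu(W_\nu)<\fm+1/n$. This set is open by the continuity noted after (\ref{eq: KR}).

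It is also dense. Any nonempty open subset of $C^\infty(M)^2$ contains a pair $(v_1,v_2)\in V_\nu^2$ with $\nu\geq n$ and $V_\nu$ ample. Let $(\phi_1,\phi_2)$ be given by Theorem \ref{th: two} for $V_\nu$ and $\ve=1/n$. For small $t\neq0$, the pair $(v_1+t\phi_1,v_2+t\phi_2)$ lies in the open set and defines the same enlargement of $V_\nu$ as $(\phi_1,\phi_2)$.

Define $\mathcal O_n'$ in the same way, with the inequality $\mu(W_\nu)>(\dim W_\nu)^n$ instead. The same argument shows that $\mathcal O'_n$ is open and dense, provided that two extra functions can make the expectation arbitrarily large. To see that they can, place bump functions on $k+1$ disjoint balls of radius $r$. Let $\phi_1$ be the sum of the first $k$ bumps and $\phi_2$ the last one, both normalized in $L^2$. As $r\to0$, their Gram matrix with an orthonormal basis of $V_\nu$ tends to the identity, while the heights of the bumps tend to infinity. With probability tending to $1$, the random function then has a local extremum in each ball.

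By Baire's theorem, $\bigcap_n(\mathcal O_n\cap\mathcal O_n')$ is residual. Every pair in it has the stated properties.
\end{proof}

\begin{corollary}\label{cor: slow}
Suppose that $m\geq2$, that $V_\bullet$ is an approximation regime on $(M,g)$, and that $0\leq k_\nu\to\infty$. There is an approximation regime $W_\bullet$ such that
\[
V_\nu\subset W_\nu,\qquad\dim W_\nu\leq\dim V_\nu+k_\nu,\qquad\lim_{\nu\to\infty}\mu(W_\nu)=\fm(M).
\]
\end{corollary}

\begin{proof}
Choose $\nu_1<\nu_2<\cdots$ such that $V_{\nu_1}$ is ample and $k_\nu\geq2j$ for $\nu\geq\nu_j$. Put $E_0=0$. Given $E_{j-1}$, apply Theorem \ref{th: two} with $\ve=1/j$ to the spaces $V_\nu+E_{j-1}$, $\nu_j\leq\nu<\nu_{j+1}$. Let $E_j$ be spanned by $E_{j-1}$ and the resulting pair. Set $W_\nu=V_\nu+E_j$ for $\nu_j\leq\nu<\nu_{j+1}$, and $W_\nu=V_\nu$ for $\nu<\nu_1$.
\end{proof}

We conclude by showing that the hypothesis $m\geq2$ is necessary.

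\begin{proposition}\label{prop: circle}
For every metric on $S^1$ and every ample $V\subset C^\infty(S^1)$, we have $\mu(V)\geq\frac12\dim V$.
\end{proposition}

\begin{proof}
Since $\mu(V)\geq2$, we may assume that $N=\dim V\geq3$. The map $\ev:S^1\to V$ is an immersion, so its zeros are simple. Its projectivization therefore extends to a smooth closed curve $\Gamma$ in the projective space of $V$. Let $\ell>0$ be the length of $\Gamma$ in the angular metric. By Crofton's formula, used as in \cite{EK}, the expected number of zeros of a function in $V$ is at least $\ell/\pi$. Rolle's theorem gives $\mu(V)\geq\ell/\pi$.

Parametrize $\Gamma$ by arclength, and let $e(s)$ be a unit vector spanning $\Gamma(s)$. The definition of the $L^2$ metric gives
\[
\int_{S^1}(\ev_x,e(s))^2\,dx=1,\qquad\int_{S^1}|\ev_x|^2\,dx=N.
\]
Put $r=\frac12\min(\ell,\pi)$. The angle between two points of $\Gamma$ is at most their distance along $\Gamma$. Hence, for every $x$,
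\[
\int_0^\ell(\ev_x,e(s))^2\,ds\geq|\ev_x|^2\int_{-r}^r\cos^2s\,ds\geq r\,|\ev_x|^2.
\]
Integrating in $x$, we obtain $\ell\geq Nr$. Because $N\geq3$, this excludes $\ell<\pi$. Thus $\ell\geq N\pi/2$.
\end{proof}

Trigonometric polynomials form a regime of complexity $1$ by \cite[Cor.~5.2]{N1}, so $\kappa_*(S^1)=1$. Together with Corollary \ref{cor: generic} and \cite[Example 5.4]{N1}, this proves (\ref{tag: kappa}).

\appendix

\section{Cubes and Morse functions}

We record here the two facts from differential topology used in the proof of Theorem \ref{th: two}.

\begin{lemma}\label{lem: cubes}
A closed connected smooth manifold is diffeomorphic to a smooth semialgebraic submanifold of a Euclidean space that is covered by finitely many semialgebraic cubes with disjoint interiors.
\end{lemma}

\begin{proof}
By Nash's theorem \cite{Nash}, we may assume that $M\subset\bR^n$ is smooth and semialgebraic. The nearest point projection $\pi$ from a tubular neighborhood onto $M$ is then smooth and semialgebraic.

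Take a smooth triangulation $t:K\to M$. After a suitable subdivision of $K$, the map $t'$ that is affine on simplices and agrees with $t$ at the vertices is arbitrarily $C^1$ close to $t$ \cite[Thm.~9.6]{Mun}. The same holds for $\pi\circ t'$. A sufficiently close $C^1$ approximation of a smooth embedding of a finite complex is again an embedding \cite[Thm.~8.8]{Mun}. By invariance of domain, $\pi\circ t'$ is onto. It is thus a triangulation whose closed simplices are smoothly and semialgebraically embedded.

Finally, in barycentric coordinates $(s_0,\dots,s_m)$, an $m$-simplex is the union of the sets $\{s_i=\max_js_j\}$. These have disjoint interiors, and the ratios $(s_j/s_i)_{j\neq i}$ map the $i$-th of them diffeomorphically onto $[0,1]^m$.
\end{proof}

\begin{lemma}\label{lem: morse}
Let $M$ be a closed connected smooth semialgebraic manifold of dimension $m\geq2$. Suppose that we are given finitely many semialgebraic cubes in $M$ with disjoint interiors. Then there are $r>0$ and a definable Morse function $h$ such that $h=x_m$ on $rQ$ in each cube, and $h$ has exactly $\fm(M)$ critical points, all in the region (\ref{eq: cone}) of the first cube.
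\end{lemma}

\begin{proof}
Start with a Morse function $h_0$ that has $\fm(M)$ critical points and whose zero level is regular and nonempty. Since $m\geq2$, this level is infinite, and the diffeomorphism group of $M$ acts transitively on ordered tuples of distinct points. After composing with a diffeomorphism, we may assume that $h_0$ vanishes at the centers of the cubes and that its critical points lie in (\ref{eq: cone}).

The group $GL^+(m,\bR)$ acts transitively on nonzero covectors. Composing with diffeomorphisms that fix the centers and are supported near them, we arrange that $dh_0=dx_m$ at each center. Then $h_0-x_m=O(|x|^2)$. Cutting off this difference at a small scale $r$ changes the gradient by $O(r)$ and creates no critical points. So we may assume that $h_0=x_m$ on $2rQ$ in each cube.

Let $\chi$ be a smooth definable function on $M$ that equals $1$ on the sets $rQ$ and is supported in the union of the sets $2rQ$. The product $\chi h_0$ is definable. For a polynomial $P$ on the ambient space, set
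\[
h=\chi h_0+(1-\chi)P.
\]
If $P$ is close enough to $h_0$ in $C^2(M)$, then $h$ has all the required properties.
\end{proof}

\end{document}
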